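# Selection Bias and the Optimal Order of the Dominance Margin for Boosting with Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with Multiple Testing (BMT) recovers a sparse regression when, after conditioning on any incomplete set of signals, some signal outscores every proxy by a sufficient population margin. With $T$ observations, $n$ candidates and a growing number $k$ of signals, Kapetanios, Sarafidis and Ventouri (2026) require a margin of larger order than $k\sqrt{\log n/T}$. We show that $\sqrt{(k+\log n)/T}$ is the optimal order under their mixing, tail, eigenvalue and $\ell_1$ conditions, with $n$ polynomial in $T$. For margins of order $1/k$, the largest these conditions allow, the signal count covered rises from $o((T/\log n)^{1/4})$ to $o(T^{1/3})$, and recovery can fail at order $T^{1/3}$. The lower bound uses independent Gaussian observations, a single proxy and coefficients that depend on $T$. At every conditioning set, the population score of the proxy is at most a prescribed fraction of the best signal score, and the covariance eigenvalues have bounds that depend only on this fraction. Nevertheless, selection bias accumulated over correct admissions hides two signals, and BMT fails with probability approaching one for every threshold.

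## 1 Introduction

Exact model selection is difficult when irrelevant regressors are correlated with relevant ones. Forward selection deals with such proxies by conditioning: a proxy loses its explanatory power once the signals behind it are in the model. This works only if the signals enter first.

One strand of the literature allows false admissions and then bounds or removes them (Wang, 2009; Ing and Lai, 2011; Kozbur, 2020). Another excludes them through a design condition that covers every coefficient vector on the true support (Tropp, 2004; Soussen et al., 2013).

Kapetanios, Sarafidis and Ventouri (2026), hereafter KSV, use a condition that depends on the actual coefficients. Their BMT procedure is forward selection stopped by the multiple testing threshold of Chudik et al. (2018). Their condition compares the best remaining signal with the best proxy after conditioning on each incomplete set of signals. We call the smallest of these differences the dominance margin, $\Delta$. Grivas et al. (2026) use a similar condition for binary responses.

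For fixed $k$, KSV need $\Delta\gg\sqrt{\log n/T}$. For growing $k$, their Corollary 1 needs $\Delta\gg k\sqrt{\log n/T}$, unless all intermediate projections are bounded in $\ell_1$. Together with their $\ell_1$ bound on the coefficients, this requires $k=o((T/\log n)^{1/4})$. They leave open whether the rate is optimal. Since the margin already covers every set that a correct path could visit, one might expect that no factor in $k$ is needed.

This paper gives three results. First, under the other conditions of their corollary, $\Delta\gg\sqrt{(k+\log n)/T}$ is sufficient (Theorem 1).

Second, this order cannot be reduced (Theorem 2 and Corollary 1). This is the main result. For any fixed $\lambda\in(0,1/2]$ we construct Gaussian designs, with eigenvalue bounds depending only on $\lambda$, in which the only proxy never has more than $\lambda$ times the best population signal score. For $k\to\infty$ with $k\le\sqrt T$, the margin is of order $\sqrt{k/T}$, yet BMT fails with probability tending to one. Variants show that a margin of the largest possible order does not ensure recovery once $k$ reaches order $T^{1/3}$ under the $\ell_1$ bound, or order $T^{1/2}$ under a bounded outcome variance.

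Third, the retesting variant BMT-R1 of KSV recovers the true model in these designs if $k=o(n)$, the coefficients are large relative to $\sqrt{\log n/T}$, and the threshold exponent exceeds two (Proposition 2). The data therefore contain enough information to identify the model.

The upper bound combines the inequality of Dendramis et al. (2021), which KSV also use, with the convergence rate of greedy approximation (DeVore and Temlyakov, 1996; Temlyakov, 2000). Rates of this kind were applied to regression by Bühlmann (2006) and Ing and Lai (2011).

The lower bound builds on a known effect. Aggregating $k$ sampling errors that were chosen by their signs creates a bias of order $\sqrt{k/T}$; see Freedman (1983), Dwork et al. (2015) and Blum and Hardt (2015). Our contribution is a design in which forward selection produces this bias by itself, while admitting only true signals, and in a direction that no population score anticipates. Chen et al. (2026) study a different kind of adaptivity, in which the signal may be chosen after the design is observed. Our coefficients are nonrandom.

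Section 2 defines the model and the margin. Section 3 states the results and gives the construction, and Section 4 concludes. All proofs are in Appendix A.

**Notation.** Limits are taken as $T\to\infty$, and all parameters may depend on $T$. We write $a\gg b$ if $a/b\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $T$ and may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and a prime denotes transposition. We set $\widehat E(v)=T^{-1}\sum_t v_t$, $\overline E(v)=T^{-1}\sum_t E(v_t)$ and

$$r_T=\sqrt{(k+\log n)/T}.$$

## 2 Setup

The model is

$$y_t=\pi'z_t+\sum_{s\in S}\beta_sx_{st}+u_t,\qquad t=1,\dots,T. \tag{1}$$

Here $z_t$ is a vector of controls of fixed dimension, possibly absent. The set $S\subset\{1,\dots,n\}$ indexes the $k$ signals, whose coefficients are nonzero. Of the other candidates, noise variables are orthogonal to the signals and proxies once the controls are removed, while proxies are correlated with the signals.

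For a set $A$ of candidates, let $q_A=(z',x_A')'$. A superscript $A$ denotes the residual from the projection on $q_A$ under $\overline E$, so that $x_j^A=x_j-\gamma_{j,A}'q_A$. For $j\notin A$, put

$$c_{j,A}=\overline E(x_j^Ay^A),\qquad v_{j,A}=\overline E\{(x_j^A)^2\},\qquad v_{y,A}=\overline E\{(y^A)^2\},$$

$$m_{j,A}=\frac{c_{j,A}}{\sqrt{v_{j,A}}},\qquad \psi_{j,A}=\frac{m_{j,A}}{\sqrt{v_{y,A}-m_{j,A}^2}}.$$

Hats denote the sample versions. The OLS $t$ statistic of candidate $j$, given $A$, is

$$t_{j|A}=\sqrt{T-d_A}\;\widehat\psi_{j,A},\qquad d_A=1+\dim q_A.$$

Forward selection starts at $A=\varnothing$ and repeatedly adds the candidate with the largest $|t_{j|A}|$, or equivalently the largest $|\widehat m_{j,A}|$. BMT follows this path until the largest absolute statistic fails to exceed

$$\Phi^{-1}\Big(1-\frac{\alpha_0}{2c_0(n-|A|)^\delta}\Big), \tag{2}$$

and returns the current set $\widehat S$. The constants satisfy $0<\alpha_0<1$, $c_0\ge\alpha_0$ and $\delta>0$. When $|A|=o(n)$, the threshold is $\{1+o(1)\}\sqrt{2\delta\log n}$. BMT-R1 tests each member of $\widehat S$ in the final joint regression and deletes those that fail the last threshold.

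The dominance margin is

$$\Delta=\min_{A\subsetneq S}\Big\{\max_{s\in S\setminus A}|\psi_{s,A}|-\max_{j\notin S}|\psi_{j,A}|\Big\}. \tag{3}$$

Noise variables have zero population scores, so this is the quantity used by KSV.

## 3 Theoretical Results

### 3.1 Assumptions

All bounds below are uniform in $T$, $t$ and the candidate indices.

**Assumption 1.** $E(z_tu_t)=0$, $E(x_{jt}u_t)=0$ and $E(u_t^2)=\sigma^2\in[c,C]$.

**Assumption 2.** For each pair $i,j$, the process $(z_t',x_{it},x_{jt},u_t)'$ has strong mixing coefficient at most $Ce^{-ch}$ at lag $h$.

**Assumption 3.** For some fixed $\varsigma>0$, every control, every candidate and the error satisfy $\Pr(|v_t|>x)\le C\exp(-cx^{\varsigma})$ for $x>0$.

**Assumption 4.** For each $j\notin S$, the second moment matrix of $(q_S',x_j)'$ under $\overline E$ has eigenvalues in $[c,C]$.

**Assumption 5.** $\|\beta\|_1\le C$ and $\max_{j\notin S}\|\gamma_{j,S}\|_1\le C$. Moreover, $1\le k=o(n)$ and $n=O(T^\kappa)$ for some fixed $\kappa$.

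These assumptions follow from the hypotheses of Corollary 1 of KSV other than its margin condition. They also limit the margin. Taking $A=S\setminus\{s\}$ in (3) gives

$$\Delta\le C\min_{s\in S}|\beta_s|\le C/k. \tag{4}$$

If the bound on $\|\beta\|_1$ is replaced by a bound on the outcome variance, the same argument gives $\Delta\le C/\sqrt k$.

### 3.2 True model recovery

**Theorem 1.** *Suppose that Assumptions 1–5 hold and $\Delta\gg r_T$. There is a finite $\delta_0$ such that $\Pr(\widehat S=S)\to1$ for every fixed $\delta>\delta_0$.*

If $\Delta$ is of order $1/k$, the theorem applies whenever $k=o(T^{1/3})$. The gain comes from following the path. Estimating the projection on $q_A$ becomes harder as $A$ grows, but the omitted signal variance falls at the rate $1/|A|$, and the two effects offset each other.

For independent Gaussian data, a routine union bound gives the same order without the $\ell_1$ conditions. We record it because the lower bound also applies in that wider setting.

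**Proposition 1.** *Suppose that there are no controls and that the observations are i.i.d. centred Gaussian. Let the candidates have a nonsingular covariance matrix and be independent of $u_t$. Suppose that $\operatorname{Var}(y_t)\le C\sigma^2$, $k=o(n)$ and $r_T\to0$. For each $\delta>1$ there is a constant $C_1$ such that $\Delta\ge C_1r_T$ implies $\Pr(\widehat S=S)\to1$.*

### 3.3 Failure under signal to proxy dominance

**Theorem 2.** *Fix $\lambda\in(0,1/2]$. Let $n>k\ge2$, and let $b_T>0$ satisfy*

$$\frac{Tb_T^2}{\log k}\to\infty,\qquad b_T\le\min\Big\{\sqrt{k/T},\;1/\sqrt k\Big\}. \tag{5}$$

*For all large $T$ there is a model (1), without controls and with i.i.d. centred Gaussian observations, that has the following properties. The constants $c$ and $C$ depend only on $\lambda$.*

*(a) The error is independent of the candidates, and $1/2\le\sigma^2\le\operatorname{Var}(y_t)\le2$. The covariance matrix of all $n$ candidates has eigenvalues in $[c,C]$. Moreover,*

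$$\min_{s\in S}|\beta_s|\ge cb_T,\qquad\|\beta\|_1\le Ckb_T,\qquad\max_{j\notin S}\|\gamma_{j,S}\|_1\le C.$$

*(b) There is exactly one proxy, $p$. The margin satisfies $\Delta\ge cb_T$, and*

$$|\psi_{p,A}|\le\lambda\max_{s\in S\setminus A}|\psi_{s,A}|\qquad\text{for every }A\subsetneq S.$$

*(c) With probability tending to one, forward selection chooses a variable outside $S$ within its first $k$ steps. Hence $\Pr(\widehat S=S)\to0$, whatever threshold is used.*

**Corollary 1.** *Let $k\to\infty$, $k=o(n)$ and $n=O(T^\kappa)$. In each case below there are i.i.d. Gaussian designs on which $\Pr(\widehat S=S)\to0$ for every threshold.*

*(a) If $k^2\log n=o(T)$, the designs satisfy Assumptions 1–5 and $\Delta\ge c\min\{r_T,1/k\}$.*

*(b) If $k\log n=o(T)$, the designs satisfy Assumptions 1–4, $\operatorname{Var}(y_t)\le C$ and $\Delta\ge c\min\{r_T,1/\sqrt k\}$.*

Part (a) matches Theorem 1 in order for $k=O(T^{1/3})$. For larger $k$, its margin has the largest order that (4) allows. Part (b) stands in the same relation to Proposition 1, with $T^{1/2}$ in place of $T^{1/3}$. The designs also satisfy the martingale difference restrictions of KSV. In particular, their condition for fixed $k$ ceases to be sufficient once $k\gg\log n$.

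#### 3.3.1 The design

The design uses many independent copies of a block of four signals. Fix a small $\nu\in(0,1/10]$, depending on $\lambda$, and put

$$\mu=\sqrt{3/4-\nu^2-\nu^4},\qquad \ell_3=1-\nu^2/4,\qquad \ell_4=1-\nu^2/2.$$

Define four linearly independent unit vectors,

$$a_1=(1,0,0,0)',\qquad a_2=(\nu^2,\tfrac12,\mu,\nu)',\qquad a_j=\Big(0,\tfrac{\ell_j}2,\sqrt{1-\ell_j^2/4},0\Big)'\quad(j=3,4),$$

and two further vectors,

$$f=(1,2,0,-\nu)',\qquad w=(0,0,\nu,-\mu)'.$$

Next fix a small $\epsilon>0$, depending on $\nu$, and set

$$N=\lfloor\epsilon Tb_T^2\rfloor,\qquad \tau=\sqrt{N/T},\qquad \chi=\frac{\mu}{\sqrt{4\pi(1-\nu^2)}},\qquad \theta=\nu\chi\tau.$$

In the definition of $\chi$, $\pi$ is the usual constant, and $0.24<\chi<0.25$. Condition (5) implies

$$\log k=o(N),\qquad N\le\epsilon k,\qquad k\tau^2\le\epsilon,\qquad\sqrt N\,\tau\le\epsilon. \tag{6}$$

In particular, $N\to\infty$ and $\tau\to0$.

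We omit the time index. Let $\eta_1,\dots,\eta_N\in\mathbb R^4$ and the scalars $h_0,g,p_0,o_1,\dots,o_{k-4N-2}$ be independent and standard Gaussian. Put

$$h=h_0+N^{-1/2}\sum_{i=1}^Nw'\eta_i.$$

The candidates are as follows.

- There are $4N$ block signals, $x_{(i,j)}=a_j'\eta_i$.
- There are two linked signals, $x_+=\nu g+h$ and $x_-=\nu g-h$.
- The $o_l$ are the remaining signals.
- The proxy is $x_p=(\lambda/2)g+\sqrt{1-\lambda^2/4}\,p_0$.
- All other candidates are independent standard Gaussian noise.

The outcome is

$$y=10\theta\sum_{i=1}^Nf'\eta_i+u^*,\qquad u^*=\alpha h_0+\theta g+\nu\theta\sum_lo_l+u, \tag{7}$$

where $\alpha=-\theta(1+10\mu\nu\sqrt N)$. Since $w'f=\mu\nu$, this gives $\operatorname{Cov}(h,y)=-\theta$. The error $u$ is Gaussian and independent of the other variables, and its variance is chosen so that $\operatorname{Var}(u^*)=1$.

The mechanism is the following. Conditioning on block signals can only make the population covariance between $h$ and $y$ more negative. The signal $x_-$ therefore dominates the proxy after any such conditioning.

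Within each block, however, the first two signals are tied in the population. Sampling error breaks the tie, and the winner determines which other signals of the block enter. Each of these $N$ decisions raises the sample covariance between $h$ and the residual by about $\theta/N$ on average. Together they cancel the population value $-\theta$. Both $x_+$ and $x_-$ then look weak, and the proxy is chosen.

### 3.4 Comparison with other methods

The signals in this design are detectable, and one final retest repairs the error.

**Proposition 2.** *In the design of Section 3.3.1, suppose that $k=o(n)$, $b_T\gg\sqrt{\log n/T}$ and $\delta>2$. Then BMT-R1 returns $S$ with probability tending to one.*

For example, take $b_T=1/\sqrt k$ and $k=o(n)$. Whenever $k\log n\ll T\le k^2$, there are designs satisfying Theorem 2(b) on which BMT-R1 succeeds and BMT fails.

The design also separates the available recovery conditions. The projection of the proxy on the signals is $\lambda(x_++x_-)/(4\nu)$. Its $\ell_1$ norm is large for small $\nu$, so the condition of Tropp (2004) fails. The coefficients of $x_+$ and $x_-$ have opposite signs, so the Lasso irrepresentable quantity $\gamma_{p,S}'\operatorname{sign}(\beta)$ is zero.

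Finally, the projection of $x_\pm$ on the block signals has $\ell_1$ norm of order $\sqrt N$. This violates the stronger projection condition under which KSV allow a margin $\Delta\gg\sqrt{\log n/T}$ with growing $k$. Theorem 2 shows that this condition cannot simply be dropped.

## 4 Concluding Remarks

Under Assumptions 1–5, the dominance margin needed by BMT has worst case order $\sqrt{(k+\log n)/T}$. The term in $\log n$ pays for the search over candidates. The term in $k$ pays for the data dependent choice of the conditioning set. It is needed even when the observations are independent and Gaussian and every earlier admission is correct.

We have not determined the best constants. The construction is asymptotic and tuned to the sample size, and its eigenvalue bounds deteriorate as $\lambda\to0$. It does not measure how often this failure occurs in applications. It remains open whether the term in $k$ disappears when $\lambda$ is small relative to given eigenvalue bounds.

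## References

Blum, A. and Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. *Proceedings of ICML*.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Annals of Statistics*, 34, 559–583.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Chudik, A., Kapetanios, G. and Pesaran, M. H. (2018). A one covariate at a time, multiple testing approach to variable selection in high-dimensional linear regression models. *Econometrica*, 86, 1479–1512.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Dendramis, Y., Giraitis, L. and Kapetanios, G. (2021). Estimation of time-varying covariance matrices for large datasets. *Econometric Theory*, 37, 1100–1134.

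DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5, 173–187.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *Proceedings of STOC*.

Freedman, D. A. (1983). A note on screening regression equations. *The American Statistician*, 37, 152–155.

Grivas, C., Kapetanios, G., Psaradakis, Z., Sarafidis, V., Vavra, M. and Ventouri, A. (2026). Nonlinear boosting with multiple testing in high-dimensional generalised linear models with binary responses. arXiv:2607.22440.

Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica*, 21, 1473–1513.

Kapetanios, G., Sarafidis, V. and Ventouri, A. (2026). Model selection in high dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.

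Kozbur, D. (2020). Analysis of testing-based forward model selection. *Econometrica*, 88, 2147–2173.

Soussen, C., Gribonval, R., Idier, J. and Herzet, C. (2013). Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Transactions on Information Theory*, 59, 3158–3174.

Temlyakov, V. N. (2000). Weak greedy algorithms. *Advances in Computational Mathematics*, 12, 213–227.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50, 2231–2242.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association*, 104, 1512–1524.

## Appendix A Theoretical Derivations

### A.1 Technical Lemmas

#### A.1.1 Sample scores along a greedy path

We use the inequality of Dendramis et al. (2021), in the form given in Lemma 1 of KSV. If $v_t$ is geometrically strongly mixing and $\sup_tE\exp(a|v_t|^s)<\infty$ for some $a,s>0$, then

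$$\Pr\big(\sqrt T\,|(\widehat E-\overline E)(v)|\ge x\big)\le Ce^{-cx^2}+C\exp\Big\{-c\Big(\frac{x\sqrt T}{\log^2T}\Big)^{s/(s+1)}\Big\} \tag{A.1}$$

for $x>0$ and $T\ge2$. The constants depend only on the mixing and tail bounds.

For components $v,\tilde v$ of $(z',x',u)'$, put $D_{v\tilde v}=(\widehat E-\overline E)(v\tilde v)$. As subscripts of $D$, the letters $A$ and $S$ refer to all components of $q_A$ and $q_S$. The letter $R=S\setminus A$ refers to the omitted signals.

**Lemma 1.** *Under Assumptions 1–5 there is a constant $L$ such that $\max|D_{v\tilde v}|\le\varepsilon_T:=L\sqrt{\log n/T}$ with probability tending to one. Moreover,*

$$U:=\|D_{Su}\|+\sum_{s\in S}|\beta_s|\,\|D_{Ss}\|+\Big(\sum_{v,\tilde v\in q_S}D_{v\tilde v}^4\Big)^{1/4}=O_p\big(\sqrt{k/T}\big).$$

*Proof.* Assumptions 2 and 3 make (A.1) applicable to each product, with $s=\varsigma/2$. The first claim follows by a union bound, since $n=O(T^\kappa)$. Integrating (A.1) gives $E(D_{v\tilde v}^4)\le C/T^2$. By Jensen's inequality and $\|\beta\|_1\le C$, each of the three terms of $U$ has expectation at most $C\sqrt{k/T}$. ∎

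For $A\subseteq S$, let $V_A=v_{y,A}-\sigma^2$ be the omitted signal variance. Assumptions 1 and 4 give

$$V_A=\sum_{s\in R}\beta_sc_{s,A},\qquad c\|\beta_R\|^2\le V_A\le C\|\beta_R\|^2,\qquad m_{j,A}^2\le V_A. \tag{A.2}$$

**Lemma 2.** *Under Assumptions 1–5, let $\bar r$ be deterministic with $\sqrt k\,\bar r\to0$, and fix $C_0$. Suppose that $\max|D_{v\tilde v}|\le\bar r$ and $U\le\bar r$. For large $T$, uniformly over $A\subseteq S$ and $j\notin A$, the matrix $\widehat Q_A=\widehat E(q_Aq_A')$ has a bounded inverse and $\widehat v_{j,A}=v_{j,A}+o(1)$. If also $V_A\le C_0/d_A$, then*

$$|\widehat m_{j,A}-m_{j,A}|\le C\bar r.$$

*Proof.* The matrix $D_{AA}$ has at most $d_A^2$ entries. By Cauchy–Schwarz, the sum of their squares is at most $d_AU^2$. Thus $\|D_{AA}\|\le\sqrt{d_A}\,\bar r=o(1)$, and $\widehat Q_A^{-1}$ is bounded by Assumption 4. The same assumption bounds $\|\gamma_{j,A}\|$ and keeps $v_{j,A}$ in $[c,C]$.

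Put $e_j=\widehat E(q_Ax_j^A)=D_{Aj}-D_{AA}\gamma_{j,A}$. Then $\|e_j\|\le C\sqrt{d_A}\,\bar r$, and

$$\widehat v_{j,A}-v_{j,A}=D_{jj}-\gamma_{j,A}'D_{Aj}-\gamma_{j,A}'e_j-e_j'\widehat Q_A^{-1}e_j=O\big(\sqrt{d_A}\,\bar r\big). \tag{A.3}$$

Now let $V_A\le C_0/d_A$. Write $y^A=u+\beta_R'x_R-\omega_A'q_A$, where $\omega_A$ is the coefficient in the projection of $\beta_R'x_R$ on $q_A$. Then $\|\omega_A\|\le C\|\beta_R\|\le C/\sqrt{d_A}$. Hence

$$e_y:=\widehat E(q_Ay^A)=D_{Au}+D_{AR}\beta_R-D_{AA}\omega_A$$

has norm at most $C\bar r$, because its first two terms are controlled by $U$. Also,

$$\widehat c_{j,A}-c_{j,A}=D_{ju}+D_{jR}\beta_R-D_{jA}\omega_A-\gamma_{j,A}'e_y-e_j'\widehat Q_A^{-1}e_y.$$

Every term is $O(\bar r)$, since $\|\beta_R\|_1$ and $\|\omega_A\|_1$ are bounded. Finally, $|c_{j,A}|\le C/\sqrt{d_A}$ by (A.2), so the variance error (A.3) changes the score by $O(\bar r)$. ∎

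#### A.1.2 The block of four signals

In Lemmas 3 and 4, $C$ is an absolute constant. For $B\subseteq\{1,2,3,4\}$, let $P_B$ be the orthogonal projection onto the span of $\{a_j:j\in B\}$. Put $\phi(B)=w'P_Bf$. For $j\notin B$, define the level of $j$ in state $B$ as

$$\frac{|a_j'(I-P_B)f|}{\|(I-P_B)a_j\|}.$$

Let $\ell_0=\{(1-\nu^2)/(1+\nu^2)\}^{1/2}$, so that $0.99\le\ell_0\le\ell_4$.

**Lemma 3.** *(a) $\phi(B)\ge0$ for all sixteen sets $B$.*

*(b) If $B\subseteq\{1,2\}$, then $P_Bw=0$. If $B=\{1,3,4\}$, then $P_Bw=(0,0,\nu,0)'$. In these cases $\phi(B)=0$.*

*(c) The levels satisfy the following table.*

| State $B$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $\varnothing$ | $1$ | $1$ | $\ell_3$ | $\ell_4$ |
| $\{1\}$ | | $\ell_0$ | $\ell_3$ | $\ell_4$ |
| $\{1,3\}$ | | $\le C\nu$ | | $\ge\sqrt3$ |
| $\{1,3,4\}$ | | $\nu$ | | |
| $\{2\}$ | $\ell_0$ | | $\le C\nu$ | $\le C\nu$ |
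| $\{1,2\}$ | | | $\le C\nu$ | $\le C\nu$ |

*Proof.* Direct calculation gives

$$a_1'f=a_2'f=1,\qquad a_1'a_2=\nu^2,\qquad w'a_1=w'a_2=0.$$

For $j=3,4$ it gives $a_j'f=\ell_j$, $a_1'a_j=0$ and $w'a_j>0$. Put $\varrho_j=a_2'a_j=1+O(\nu^2)$. Since $a_j$ is a unit vector supported on the middle two coordinates,

$$0<\varrho_j\le\sqrt{1-\nu^2-\nu^4}\le1-\nu^2/2\le\ell_j. \tag{A.4}$$

If $B\subseteq\{1,2\}$, then $P_Bw=0$. Next let $B=B_0\cup\{j\}$ with $B_0\subseteq\{1,2\}$ and $j\in\{3,4\}$. Then

$$\phi(B)=\frac{(w'a_j)\;a_j'(I-P_{B_0})f}{\|(I-P_{B_0})a_j\|^2}.$$

For $B_0=\varnothing,\{1\},\{2\},\{1,2\}$, the projection $P_{B_0}f$ equals $0$, $a_1$, $a_2$ and $(a_1+a_2)/(1+\nu^2)$. The corresponding values of $a_j'(I-P_{B_0})f$ are

$$\ell_j,\qquad\ell_j,\qquad\ell_j-\varrho_j,\qquad\ell_j-\varrho_j/(1+\nu^2). \tag{A.5}$$

All four are nonnegative by (A.4).

It remains to consider $B\supseteq\{3,4\}$. The vectors $a_3$ and $a_4$ span the middle coordinate plane, and $(\nu^2,0,0,\nu)'$ is orthogonal to $f$. Thus $P_Bf=(0,2,0,0)'$ for $B=\{3,4\}$ and for $B=\{2,3,4\}$. For $B=\{1,3,4\}$, the projection keeps the first three coordinates. In these three cases $\phi(B)=0$. For the full set, $\phi(B)=\mu\nu>0$. This proves (a) and (b).

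The first two rows of the table, and the entry $\ell_0$ in state $\{2\}$, follow from the inner products above. In states $\{2\}$ and $\{1,2\}$, the numerators for $j=3,4$ are $O(\nu^2)$ by (A.5). The squared denominators are $1-\varrho_j^2$ and $1-\varrho_j^2/(1-\nu^4)$, and both are at least $\nu^2$ by (A.4).

In state $\{1,3\}$, the residual of $a_4$ lies in the middle plane and is orthogonal to $a_3$. Its level is therefore $\sqrt{4-\ell_3^2}$. For $j=2$, the numerator is $|1-\nu^2-\varrho_3\ell_3|=O(\nu^2)$, and the fourth coordinate makes the denominator at least $\nu$. In state $\{1,3,4\}$, the residual of $a_2$ is $(0,0,0,\nu)'$, which gives level $\nu$. ∎

#### A.1.3 Gaussian sampling errors

Let $W$ be the $T\times4N$ data matrix of $(\eta_1',\dots,\eta_N')$. Put

$$G=W'W/T-I,\qquad \xi=W'u^*/T,$$

where $u^*$ now denotes the vector of observations. Partition $G$ into $4\times4$ blocks $G_{ii'}$ and $\xi$ into blocks $\xi_i\in\mathbb R^4$. Let $\xi_{i3}$ be the third coordinate of $\xi_i$, and put $Z_i=(a_1-a_2)'\xi_i$. The vectors $\mathbf f$ and $\mathbf w$ stack $N$ copies of $f$ and $w$. Let $\mathcal L$ consist of $h_0$, $g$, $p_0$ and the $o_l$.

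**Lemma 4.** *For fixed $\nu$ and $\epsilon$, the following hold with probability tending to one.*

*(a) For every $l$, the sample second moment matrix of $(\eta_1',\dots,\eta_N',h_0,g,p_0,o_l)'$ is within $C\tau$ of the identity.*

*(b) For every ordering $\prec$ of the blocks, the matrix with blocks $G_{ii'}\mathbf 1\{i'\prec i\}$ has norm at most $C\tau$.*

*(c) $\|\xi\|\le C\tau$. Each of $\max_i\|\xi_i\|$, $N^{-1/2}|\mathbf w'\xi|$ and $\max_{v\in\mathcal L}|\widehat E(vu^*)-E(vu^*)|$ is at most $\epsilon\tau$.*

*(d) At most $\epsilon^{2/3}N$ indices satisfy $|Z_i|\le\epsilon^{2/3}/\sqrt T$, and*

$$N^{-1/2}\sum_i|\xi_{i3}|\le0.8\tau,\qquad\Big|N^{-1/2}\sum_i\xi_{i3}\mathbf 1\{Z_i>0\}+\chi\tau\Big|\le\epsilon\tau.$$

*Proof.* For $d\le T$, the singular values of a $T\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt T$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $x=\sqrt N$ and using $\log k=o(N)$ proves (a).

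For (b), apply the same result to every set $J$ of $s$ blocks, with $x=2\sqrt{s\log(eN/s)}$. The total failure probability is at most $2\sum_{s=1}^N(eN/s)^{-s}$, which tends to zero. Outside that event,

$$\|G_{JJ}\|\le C\sqrt{|J|\log(eN/|J|)/T}\qquad\text{for every nonempty }J.$$

Given an ordering, halve the ordered list of blocks repeatedly. Each pair $i'\prec i$ is separated at exactly one depth $j\ge0$. The pairs separated at depth $j$ form submatrices of the $G_{JJ}$ for disjoint groups $J$, each of size at most $\min\{N,2^{1-j}N\}$. Their combined norm is at most $C\tau\sqrt{(j+1)2^{-j}}$. Summing over $j$ proves (b).

Conditional on $u^*$, the vector $\xi$ is centred Gaussian with covariance $\|u^*\|^2T^{-2}I$, and $\|u^*\|^2/T\to_p1$. This gives the bound on $\|\xi\|$. Gaussian and Bernstein tail bounds show that the other quantities in (c) are $O_p(\sqrt{\log k/T})=o_p(\tau)$.

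Part (d) follows from the law of large numbers. If $\eta\sim N(0,I_4)$ has third coordinate $\eta^{(3)}$, then $E|\eta^{(3)}|=\sqrt{2/\pi}<0.8$. The density of $(a_1-a_2)'\eta$ is below $0.3$, and

$$E\big[\eta^{(3)}\mathbf 1\{(a_1-a_2)'\eta>0\}\big]=\frac{-\mu}{\sqrt{2\pi}\,\|a_1-a_2\|}=-\chi.\qquad∎$$

### A.2 Proof of Theorems

#### A.2.1 Proof of Theorem 1

By Lemma 1 there is a deterministic $\bar r=o(\Delta)$ such that, with probability tending to one, $\max|D_{v\tilde v}|\le\varepsilon_T\le\bar r$ and $U\le\bar r$. By (4), $\sqrt k\,\bar r\to0$. We work on this event, with $T$ large.

*Stopping.* At $A=S$ we have $y^S=u$. The bound on $\|\gamma_{j,S}\|_1$ gives $|\widehat E(x_j^Su)|\le C\varepsilon_T$ and $\|e_j\|\le C\sqrt k\,\varepsilon_T$. Therefore

$$|\widehat c_{j,S}|=\big|\widehat E(x_j^Su)-e_j'\widehat Q_S^{-1}D_{Su}\big|\le C\varepsilon_T(1+\sqrt k\,\bar r).$$

Also $\widehat v_{j,S}\ge c$ and $\widehat v_{y,S}=\sigma^2+o(1)$. Hence $\max_{j\notin S}|t_{j|S}|\le K\sqrt{\log n}$ for a constant $K$, and BMT stops at $S$ if $\delta>\delta_0:=K^2/2$. These bounds also show that every regression on a subset of $S$ and one further candidate has positive residual variance.

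*Admissions.* For $A\subsetneq S$, put $m_A^*=\max_{s\in R}|m_{s,A}|$. Since $v_{y,A}-m_{j,A}^2\ge\sigma^2$ and $v_{y,A}\le C$, the map from $|m_{j,A}|$ to $|\psi_{j,A}|$ is increasing and uniformly Lipschitz. Thus

$$m_A^*-\max_{j\notin S}|m_{j,A}|\ge c\Delta. \tag{A.6}$$

Call a step from $A$ good if it adds a signal $s$ with $|m_{s,A}|\ge m_A^*/2$. By (A.2) and $\|\beta\|_1\le C$, we have $V_A\le Cm_A^*$. A good step therefore gives

$$V_{A\cup\{s\}}=V_A-m_{s,A}^2\le V_A(1-V_A/C_2)$$

for a constant $C_2$, and so raises $1/V_A$ by at least $1/C_2$. Since $V_\varnothing\le C$, there is a constant $C_0$ such that $V_A\le C_0/d_A$ for every set reached by good steps.

At such a set, Lemma 2 bounds all score errors by $C\bar r=o(\Delta)$. By (A.6), the sample maximiser is a signal and adding it is a good step. Furthermore, $\widehat v_{y,A}\le\widehat E\{(y-\pi'z)^2\}\le C$. The absolute statistic of the maximiser is thus at least $c\sqrt T\Delta\gg\sqrt{\log n}$, which exceeds (2). By induction, BMT reaches $S$. ∎

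#### A.2.2 Proof of Proposition 1

Let $\rho_{j,A}=m_{j,A}/\sqrt{v_{y,A}}$ be the partial correlation. For fixed $A$ and $j$, the residual cross product matrix of $(x_j,y)$ is Wishart with $T-|A|$ degrees of freedom. Apply Bernstein's inequality to its three standardised entries. This gives $|\widehat\rho_{j,A}-\rho_{j,A}|\le Cr_T$ outside an event of probability $6e^{-k}n^{-2}$. There are at most $2^kn$ pairs with $A\subseteq S$, so the bound holds for all of them with probability tending to one.

Since $1-\rho_{j,A}^2\ge\sigma^2/\operatorname{Var}(y_t)$, the best signal leads every nonsignal by at least $c\Delta$ in absolute partial correlation. If $C_1$ is large, a signal therefore wins and passes the threshold at every $A\subsetneq S$.

At $A=S$, the remaining statistics have Student distributions with $T-k-1$ degrees of freedom. Their largest absolute value is at most $\{1+o_p(1)\}\sqrt{2\log n}$, so BMT stops. ∎

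#### A.2.3 Proof of Theorem 2

**Part (a).** The map from the independent Gaussian variables to the candidates has two steps. The first replaces $h_0$ by $h$, which adds a linear form of norm $\|w\|\le1$. The second is block diagonal, with fixed invertible blocks. Both maps and their inverses have bounded norms, which gives the eigenvalue bounds.

By (6), $1-\sigma^2$ and $\operatorname{Var}(y)-1$ lie between zero and $Ck\tau^2\le C\epsilon$. This gives the variance bounds for small $\epsilon$. The projection of the proxy on the signals is $\lambda(x_++x_-)/(4\nu)$, and the noise variables have zero projections.

To obtain the coefficients, substitute into (7) the identities

$$h_0=h-N^{-1/2}\sum_iw'\eta_i,\qquad h=\frac{x_+-x_-}2,\qquad g=\frac{x_++x_-}{2\nu}.$$

The coefficients of $x_\pm$ are $\theta/(2\nu)\pm\alpha/2$. For large $N$ they have opposite signs and are of order $\sqrt N\theta$. The coefficients of each block are $10\theta$ times the coordinates of $f+\{\mu\nu+o(1)\}w$ in the basis $a_1,\dots,a_4$. Now

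$$f+\mu\nu w=\{1+\nu^2(1+\mu^2)\}a_1-(1+\mu^2)a_2+\big(0,\ (5+\mu^2)/2,\ \mu(1+\mu^2+\nu^2),\ 0\big)'.$$

The middle coordinates of the last vector are positive and the first of them is the larger, whereas for $a_3$ and $a_4$ the second is the larger. The last vector is therefore a multiple of neither, and all four coordinates in the basis are nonzero. Each $o_l$ has coefficient $\nu\theta$. Since $\theta$ is of order $b_T$, part (a) follows.

**Part (b).** For $A\subsetneq S$, let $A_i=\{j:(i,j)\in A\}$ be the state of block $i$. There are three cases.

Suppose first that neither $x_+$ nor $x_-$ is in $A$. By Lemma 3(a),

$$E(h^Ay^A)=-\theta-10\theta N^{-1/2}\sum_i\phi(A_i)\le-\theta,\qquad E(g^Ay^A)=\theta.$$

Since $\operatorname{Var}(x_-)\le2$, we obtain $m_{-,A}\ge\theta/\sqrt2$, whereas $m_{p,A}=\lambda\theta/2$.

Suppose next that exactly one of them is in $A$, and let $s$ be the other. Then $g^A=x_s^A/(2\nu)$. Also $c_{p,A}=(\lambda/2)E(g^Ay^A)$, and $v_{p,A}\ge E\{(g^A)^2\}$ because $E\{(g^A)^2\}\le1$. Hence $|m_{p,A}|\le(\lambda/2)|m_{s,A}|$.

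If both are in $A$, then $m_{p,A}=0$.

In every case $|m_{p,A}|\le\lambda\max_{s\in R}|m_{s,A}|$. The map from $|m|$ to $|\psi|$ is increasing, convex and zero at zero, so the same inequality holds for $\psi$. Finally, the eigenvalue bounds give

$$\max_{s\in R}|c_{s,A}|\ge c\|\beta_R\|/\sqrt{|R|}\ge cb_T.$$

Since $\lambda\le1/2$, it follows that $\Delta\ge cb_T$.

**Part (c).** The path on all candidates agrees with the path on $S\cup\{p\}$ until it chooses a noise variable. We may therefore ignore the noise variables. We work on the event of Lemma 4, with $T$ large. From here on, all constants, including those in $O(\cdot)$, are absolute. We choose $\nu$ small in terms of $\lambda$, and then $\epsilon$ small in terms of $\nu$.

*Step 1: sample scores.* Let $A$ contain only block signals, and let $P_A$ be block diagonal with blocks $P_{A_i}$. The fitted vector is $W\widehat\vartheta_A$ for some $\widehat\vartheta_A$ in the range of $P_A$. The residual is

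$$\widehat u_A=W(10\theta\mathbf f-\widehat\vartheta_A)+u^*.$$

Put $\zeta_A=G(10\theta\mathbf f-\widehat\vartheta_A)$. The normal equations $P_AW'\widehat u_A=0$ give

$$\widehat\vartheta_A=P_A(10\theta\mathbf f+\xi+\zeta_A),\qquad W'\widehat u_A/T=(I-P_A)(10\theta\mathbf f+\xi+\zeta_A). \tag{A.7}$$

The first identity implies

$$\|10\theta\mathbf f-\widehat\vartheta_A\|\le10\theta\|\mathbf f\|+\|\xi\|+\|G\|\,\|10\theta\mathbf f-\widehat\vartheta_A\|.$$

We have $\|G\|\le C\tau\to0$, and $\theta\|\mathbf f\|\le C\sqrt N\tau\le C\epsilon$ by (6). Hence, uniformly in $A$,

$$\|10\theta\mathbf f-\widehat\vartheta_A\|\le C\epsilon,\qquad\|\zeta_A\|\le C\epsilon\tau. \tag{A.8}$$

A residual variance is the minimum of a quadratic form. Lemma 4(a) therefore gives $\widehat v_{j,A}=\{1+O(\tau)\}v_{j,A}$ for every remaining candidate. Combining this with (A.7), (A.8) and Lemma 4(c) yields

$$|\widehat m_{(i,j),A}|=10\theta\times(\text{level of }j\text{ in state }A_i)+O(\epsilon\tau). \tag{A.9}$$

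For $v\in\mathcal L$, Lemma 4(a), Lemma 4(c) and (A.8) give $\widehat E(v\widehat u_A)=E(vu^*)+O(\epsilon\tau)$. In particular,

$$\widehat m_{p,A}=\lambda\theta/2+O(\epsilon\tau),\qquad\widehat m_{o_l,A}=\nu\theta+O(\epsilon\tau),\qquad\widehat E(g\widehat u_A)=\theta+O(\epsilon\tau). \tag{A.10}$$

Using the same expansion for $h_0$, together with (A.7) and the definition of $\alpha$, we find

$$\widehat E(h\widehat u_A)=-\theta-10\theta N^{-1/2}\sum_i\phi(A_i)-N^{-1/2}\sum_i(P_{A_i}w)'\xi_i+O(\epsilon\tau).$$

Call $A$ regular if every block is in a state listed in Lemma 3(c) and at most one block is in state $\{1,3\}$. That block contributes $o(\tau)$ to the last display. For regular $A$, Lemma 3(b) therefore gives

$$\widehat E(h\widehat u_A)=-\theta-\nu N^{-1/2}\sum_{i:\,A_i=\{1,3,4\}}\xi_{i3}+O(\epsilon\tau). \tag{A.11}$$

Take $\epsilon$ so small that the errors in (A.9)–(A.11) are at most $\nu^2\theta$. By Lemma 4(d), the middle term of (A.11) is at most $0.8\nu\tau\le3.4\theta$ in absolute value. The population residual variances of $x_\pm$ are at least one. Thus, at every regular set, all candidates other than the block signals have $|\widehat m|\le5\theta$.

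*Step 2: the path.* The levels $1$, $\ell_3$ and $\ell_4$ differ by $\nu^2/4$. In (A.9) this corresponds to a score difference of $2.5\nu^2\theta$, which exceeds twice the error. Moreover, $10\theta\ell_0-\nu^2\theta>5\theta$. For small $\nu$, Lemma 3(c) now shows by induction that the path stays in regular sets and passes through three phases.

1. While some block is empty, the next variable is signal 1 or signal 2 of an empty block. At the end of this phase, every block is in state $\{1\}$ or $\{2\}$.
2. While some block is in state $\{1\}$, signal 3 of such a block enters and is followed immediately by signal 4 of the same block.
3. While some block is in state $\{2\}$, signal 1 of such a block enters.

Let $A^*$ be the set reached at the end, and let $\mathcal I$ be the set of blocks in which signal 1 entered first. Blocks in $\mathcal I$ end in state $\{1,3,4\}$, and the others end in state $\{1,2\}$. In particular, $|A^*|\le3N<k$.

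*Step 3: the ties.* Let $\prec$ be the order in which the blocks are entered in the first phase. Let $A(i)$ be the selected set just before block $i$ is entered, and let $j(i)\in\{1,2\}$ be the signal chosen. At that moment both sample scores are positive. By (A.7), their difference is

$$\widehat m_{(i,1),A(i)}-\widehat m_{(i,2),A(i)}=Z_i+\upsilon_i,\qquad|\upsilon_i|\le2\|(\zeta_{A(i)})_i\|+C\tau^2.$$

The term $C\tau^2$ accounts for the sample variances. Since $P_{\{j\}}f=a_j$ for $j=1,2$, the definition of $\zeta_A$ and (A.7) give

$$(\zeta_{A(i)})_i=10\theta(G\mathbf f)_i-10\theta\sum_{i'\prec i}G_{ii'}a_{j(i')}-\big(GP_{A(i)}(\xi+\zeta_{A(i)})\big)_i.$$

Stack these vectors over $i$. The first term has norm at most $C\sqrt N\tau^2$ by Lemma 4(a). The second has the same bound by Lemma 4(b), which covers the data dependent ordering. Each block of the third term has norm at most $C\tau^2$. Consequently,

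$$\sum_i\upsilon_i^2\le CN\tau^4\le C\epsilon^2N/T.$$

If $i$ belongs to exactly one of $\mathcal I$ and $\{i:Z_i>0\}$, then $|Z_i|\le|\upsilon_i|$. For such an index, either $|Z_i|\le\epsilon^{2/3}/\sqrt T$ or $|\upsilon_i|>\epsilon^{2/3}/\sqrt T$. By Lemma 4(d) and the last display, there are at most $C\epsilon^{2/3}N$ such indices. Cauchy–Schwarz, the bound $\|\xi\|\le C\tau$ and Lemma 4(d) then give

$$N^{-1/2}\sum_{i\in\mathcal I}\xi_{i3}=-\chi\tau+O(\epsilon^{1/3}\tau). \tag{A.12}$$

*Step 4: the proxy enters.* Substituting (A.12) into (A.11), and recalling that $\theta=\nu\chi\tau$, we obtain

$$\widehat E(h\widehat u_{A^*})=O(\epsilon^{1/3}\tau).$$

For small $\epsilon$, both $x_+$ and $x_-$ therefore have $|\widehat m|\le2\nu\theta$ at $A^*$. By (A.9), (A.10) and Lemma 3(c), every other remaining signal has $|\widehat m|\le C\nu\theta$. The score of the proxy is at least $(\lambda/2-\nu^2)\theta$. If $\nu$ is small enough relative to $\lambda$, the proxy is chosen next. ∎

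#### A.2.4 Proof of Corollary 1

For those $T$ with $k\ge\log n$, apply Theorem 2 with $\lambda=1/2$. Take $b_T=\min\{\sqrt{k/T},1/k\}$ for part (a), and $b_T=\min\{\sqrt{k/T},1/\sqrt k\}$ for part (b). The stated growth conditions imply (5), and $r_T\le\sqrt{2k/T}$. In part (a), $\|\beta\|_1\le Ckb_T\le C$.

For those $T$ with $k<\log n$, let all candidates and the error be independent and standard Gaussian. Give every signal the coefficient $\sqrt{\log n/T}$. Then $\|\beta\|_1\to0$ and $\Delta\ge cr_T$. At the first stage, the largest value of $\sqrt T|\widehat\rho_{j,\varnothing}|$ over the signals is $\sqrt{\log n}+o_p(\sqrt{\log n})$, because $\log k=o(\log n)$. Over the noise variables, which are independent given $y$, it is $\{1+o_p(1)\}\sqrt{2\log n}$. With probability tending to one, BMT therefore either stops at once or admits a noise variable. ∎

#### A.2.5 Proof of Proposition 2

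Put $F=S\cup\{p\}$. The conditions imply $k+\log n=o(T)$. The forward path restricted to $F$ is independent of the noise variables. At each of its $k+2$ sets, every noise statistic therefore has a Student distribution with at least $T-k-2$ degrees of freedom. A union bound makes all these statistics at most $\{2+o_p(1)\}\sqrt{\log n}$ in absolute value. Since $\delta>2$, no noise variable is admitted, with probability tending to one.

With probability tending to one, the sample second moment matrix of $x_F$ has eigenvalues in $[c,C]$. The OLS estimate $\widehat\beta$ on $F$ has maximum coordinate error $O_p(\sqrt{\log k/T})=o_p(b_T)$.

Suppose that $A\subset F$ omits a signal. Then at least half of the members of $F\setminus A$ are signals. The vector $(\widehat c_{j,A})_{j\in F\setminus A}$ equals a sample Schur complement times $\widehat\beta_{F\setminus A}$. Hence

$$\max_{j\in F\setminus A}|\widehat c_{j,A}|\ge\frac{c\,\|\widehat\beta_{F\setminus A}\|}{\sqrt{|F\setminus A|}}\ge cb_T.$$

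The corresponding absolute statistic is at least $c\sqrt T\,b_T\gg\sqrt{\log n}$. BMT thus ends at $S$ or at $F$, and Theorem 2(c) rules out $S$.

In the regression on $F$, every signal has an absolute statistic of at least $c\sqrt T\,b_T$ and passes the retest. The statistic of the proxy has a central Student distribution, so it fails the diverging threshold with probability tending to one. BMT-R1 therefore returns $S$. ∎
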